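# An approximation scheme for logit network revenue management with ordered, overlapping segments

Claude

*Autonomous unpublished manuscript*

**Abstract**

When customer segments choose by multinomial logit and their consideration sets overlap, the choice deterministic linear program ($CDLP$) and the assortment problem that generates its columns are hard even to approximate. Earlier tractable structures keep the consideration sets small, the segments few, or the sets nested with common weights. We show that none of these restrictions is needed if the segments are *ordered*, meaning that the matrix of logit weights is totally positive of order two in a given ordering of products and segments. For ordered instances we give a polynomial-time approximation scheme for both problems. It allows any finite number of segments and arbitrary fares, segment sizes and no-purchase weights. The class includes buy-up models with sliding price ranges and mixed logit with one random coefficient. Unless P = NP, the scheme cannot be made fully polynomial, and no scheme exists for arbitrary contiguous ranges or for two random coefficients. When fare ratios are bounded by a constant, we also obtain schemes for bounded-degree forests of ordered markets and for arbitrary contiguous ranges with common product weights.

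**Keywords:** network revenue management, assortment optimization, consideration sets, mixed logit, total positivity

## 1 Introduction and literature review

A firm that sells perishable capacity has to decide, throughout the booking horizon, which products to make available. Its customers belong to segments with different preferences, and the firm cannot tell them apart. A cheap product opened for one segment is therefore also open to customers who would have paid more. On a network, the products compete for shared resources as well.

The usual planning model is the choice deterministic linear program ($CDLP$) of Gallego et al. [8] and Liu and van Ryzin [17]. It has a column for every offer set, and finding a good column is an assortment problem. If each segment follows a multinomial logit (MNL) model, this problem is NP-hard (Bront et al. [5]), already for two segments (Rusmevichientong et al. [19]). With $L$ segments it is hard to approximate within a factor $L^{1-\delta}$ (Désir et al. [6]).

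Strauss and Talluri [20] asked which patterns of overlap make $CDLP$ tractable. They proved that it equals the relaxation $SDCP+$ of Meissner et al. [18] when the intersection graph of the consideration sets is a forest, and later treated bounded treewidth [21]. These results hold for any choice model, but the formulations enumerate the subsets of each consideration set. One of their applications is the buy-up model, in which each segment considers a contiguous price range and the ranges form a chain. Long ranges that overlap many others are not covered.

For large logit consideration sets, Désir et al. [6] give an approximation scheme whose running time is exponential in $L$. Feldman and Topaloglu [7] give a fully polynomial scheme for nested consideration sets with common product weights. Rusmevichientong et al. [19] identify special cases in which revenue-ordered sets are optimal. Honhon et al. [13] and Aouad et al. [2] solve several models with products on a line, but their customer types follow fixed rankings rather than logit probabilities.

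This paper identifies a structure under which many long consideration sets may overlap and the weights may differ between segments. The condition is that later segments lean towards later products, in the sense of monotone likelihood ratios. Our main result, Proposition 3, is a polynomial-time approximation scheme (PTAS) for assortment optimization and for $CDLP$ under this condition alone. To our knowledge, no such scheme was known even for finite logit mixtures in which only the price coefficient and the no-purchase weight vary.

In §2 we set up the model. In §3 we show that contiguous ranges alone are not enough, define the ordered structure and prove the main result. In §4 we rule out a fully polynomial scheme, and §5 gives applications. In §6 we treat two further structures under bounded fare ratios. We conclude in §7.

## 2 Model and notation

The products are $J=\{1,\dots,n\}$. Product $j$ has fare $r_j>0$ and uses the resources in the 0-1 vector $\vec A_j$. The initial capacities are $\vec c_0$. In each of $T$ periods a customer arrives with probability $\lambda$, and belongs to segment $l\in\{1,\dots,L\}$ with probability $p_l>0$.

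Segment $l$ has weights $v_{lj}\ge 0$ and a no-purchase weight $v_{l0}>0$. Its consideration set is $C_l=\{j:v_{lj}>0\}$. For a vector $u$ indexed by products we write $u(S)=\sum_{j\in S}u_j$. When $S$ is offered, an arriving customer buys $j\in S$ with probability

$$P_j(S)=\sum_l p_l\,\frac{v_{lj}}{v_{l0}+v_l(S)},$$

and $P_j(S)=0$ for $j\notin S$. With $b_{lj}=p_lr_jv_{lj}$, the expected revenue is

$$R(S)=\sum_l R_l(S),\qquad R_l(S)=\frac{b_l(S)}{v_{l0}+v_l(S)}.$$

The *assortment problem* is to maximize $R(S)$. Removing a product does not lower the purchase probability of any other. So if fares are allowed to be nonpositive, the products with such fares can be discarded.

All data are rational, and $N$ denotes their total binary length. A PTAS finds a solution worth at least $1-\varepsilon$ times the optimum, in time polynomial in $N$ for each fixed $\varepsilon\in(0,1/2)$. It is *fully polynomial* if the time is also polynomial in $1/\varepsilon$.

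## 3 Approximations

### 3.1 Choice Deterministic Linear Program ($CDLP$)

The linear program is

$$
(CDLP)\qquad
\begin{aligned}
\max\ &\sum_{S\subseteq J}\lambda R(S)\,w_S\\
\text{s.t. }&\sum_{S\subseteq J}\lambda w_S\sum_jP_j(S)\vec A_j\le \vec c_0,\qquad \sum_{S\subseteq J}w_S=T,\qquad w\ge 0.
\end{aligned}
$$

Its value bounds the expected revenue of every policy from above [17]. We reduce it to the assortment problem by approximate separation, a known technique (see Jansen [14], and Gallego et al. [9] for approximate column generation in this setting).

**Proposition 1.** *Suppose we can approximate the assortment problem within $1-\varepsilon$ on every subset of the products and for all fares $r'$ with $\varepsilon r_j\le r'_j\le r_j$. Then a number of calls polynomial in $N/\varepsilon$ gives a feasible solution to $CDLP$ worth at least $(1-\varepsilon)^3$ times the optimum.*

*Proof*

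Let $Z$ be the optimal value. For a target $y$, consider the system

$$\vec\mu\ge 0,\quad\sigma\ge0,\quad \vec\mu\cdot\vec c_0+T\sigma\le y,\quad \sigma\ge\lambda\sum_j(r_j-\vec\mu\cdot\vec A_j)P_j(S)\quad\forall S.$$

Given a point that satisfies the first three conditions, set $r'_j=r_j-\vec\mu\cdot\vec A_j$ and keep the products with $r'_j\ge\varepsilon r_j$. Run the assortment algorithm and test the constraint of the set it returns.

Suppose that this constraint holds. Every product with $(1-\varepsilon)r_j-\vec\mu\cdot\vec A_j>0$ was kept. Hence $(\vec\mu,\sigma/(1-\varepsilon))$ is dual feasible for $CDLP$ with fares $(1-\varepsilon)r$, and so $y\ge(1-\varepsilon)^2Z$.

For any smaller $y$ we therefore always find a violated constraint. The ellipsoid method [11] then collects polynomially many sets whose constraints make the system infeasible. By duality, $CDLP$ restricted to these sets and the empty set has value above $y$.

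A positive $Z$ lies between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$. We try each power of $1-\varepsilon$ in a range of this form as the target and keep the best solution.

□

### 3.2 Example showing that contiguous ranges are not enough

One might hope that the buy-up model is tractable simply because its consideration sets are intervals. The next construction shows otherwise. A segment can take its purchase denominator from one end of its range and its revenue from the other, and so link two arbitrary products. We use geometric fares as in [3, 6] to encode a cut problem on acyclic digraphs, whose hardness was studied in [16].

**Proposition 2.** *Unless P = NP, the assortment problem has no PTAS in either of these cases:*

*(i) the consideration sets are intervals, the fares increase in $j$, and all segments use the same decreasing product weights on their consideration sets;*

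*(ii) every segment considers all products, and $\log v_{lj}=\beta_{l0}+\beta_{l1}j+\beta_{l2}j^2$.*

*Proof*

Take a cubic graph on the vertices $2,\dots,n-1$, with edge set $E$ and independence number $\alpha\ge(n-2)/4$. Let $d_j$ be the number of neighbors of $j$ with smaller index. Form a list of $4(n-2)$ pairs. It contains $(i,j)$ for each edge with $i<j$. For each vertex $j$ it also contains one copy of $(1,j)$ and $d_j$ copies of $(j,n)$.

Let $x$ be the indicator vector of $S$, and let $\Phi(S)$ be the sum of $x_j(1-x_i)$ over the list. Setting $x_1=0$ and $x_n=1$ does not decrease $\Phi$, and then

$$\Phi(S)=|E|+\sum_{j=2}^{n-1}x_j-\sum_{ij\in E}x_ix_j .$$

Thus $\max\Phi=|E|+\alpha$, and any $S$ yields an independent set of size at least $\Phi(S)-|E|$.

Let $M$ be a large constant integer. For each pair we construct a segment whose revenue, before the masses are normalized to probabilities, is $x_j(1-x_i)+O(1/M)$ with an absolute implied constant. A $(1-\varepsilon)$-optimal set then gives an independent set of size $\alpha-O(\varepsilon+1/M)\,n$. Independent set in cubic graphs has no PTAS unless P = NP [1], so this proves the proposition.

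For (i), give product $k$ the fare $M^{3k}$ and the weight $M^{-2k}$. The segment for $(i,j)$ considers $[i,j]$, and has no-purchase weight $M^{-2i-1}$ and mass $M^{-2i-1-j}$. Its revenue is

$$\frac{\sum_{k=i}^j x_kM^{k-j}}{1+\sum_{k=i}^jx_kM^{1-2(k-i)}}=\frac{x_j+O(1/M)}{1+Mx_i+O(1/M)},$$

as required.

For (ii), let $\Lambda=16n^2$ and $r_k=M^{\Lambda k}$. For the pair $(i,j)$ put $d=j-i$ and $\kappa=2\lceil\Lambda/(4d)\rceil$. Use the weights $M^{-\kappa(k-i)^2}$, the no-purchase weight $M^{-\kappa/2}$ and the mass $M^{-\kappa/2-\Lambda j+\kappa d^2}$.

The parabola $\Lambda k-\kappa(k-i)^2$ peaks at $i+\Lambda/(2\kappa)\in[j-\frac14,j]$. Its value at an integer $k$ is therefore at least $\kappa|k-j|/2$ below its value at $j$. The revenue is $(x_j+O(1/M))/(1+M^{\kappa/2}x_i+O(1/M))$, as required. In both cases all numbers have polynomial length.

□

The same conclusion holds for $CDLP$, which reduces to the assortment problem when capacity is ample.

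### 3.3 An ordered structure for the segments

Call a nonnegative matrix $g$ *ordered* if

$$g_{lj}\,g_{mk}\ \ge\ g_{lk}\,g_{mj}\qquad\text{for all } l<m,\ j<k. \tag{1}$$

This is total positivity of order two (Karlin [15]). For a positive matrix, it says that $g_{mj}/g_{lj}$ is nondecreasing in $j$ whenever $l<m$.

An instance is *ordered* if $(v_{lj})_{j\ge1}$ is ordered in the given numbering of products and segments. We assume nothing about the fares, the $p_l$ or the $v_{l0}$. In particular, the fares need not be monotone.

Condition (1) is preserved when rows or columns are scaled or deleted, so $b$ is ordered whenever $v$ is. It is also preserved by entrywise products and, by the Cauchy–Binet formula, by matrix products.

### 3.4 Approximation scheme for ordered segments

**Proposition 3.** *On ordered instances, the assortment problem and $CDLP$ can be approximated within $1-\varepsilon$ in time $(N/\varepsilon)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$. The same holds for the assortment problem with an upper limit on $|S|$.*

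The idea is as follows. Under an optimal offer set, the purchases of successive segments move steadily along the product line. We group segments whose purchases are similar, and show that each product matters to a bounded number of groups. The denominators can then be certified by a few running sums at each product. The same holds for the numerators.

A segment's numerator and denominator may still be certified far apart, as in §3.2. Under (1), however, both locations move monotonically with the segment. After we give up a small share of the revenue, a sweep with boundedly many pointers can visit all the remaining pairs.

*Proof*

By Proposition 1 it suffices to treat the assortment problem. It also suffices to obtain a factor $1-O(\varepsilon)$.

We first make the weights positive. Discard zero rows and replace $v_{lj}$ by $\sum_k v_{lk}\theta^{|j-k|}$, where $0<\theta<1$. The matrix $(\theta^{|j-k|})$ is ordered, so the new weights are positive and ordered. Every $R(S)$ changes by at most $n\theta\max_jr_j\cdot\max_l v_l(J)/v_{l0}$. A value of $\theta$ with polynomial length makes this at most $\varepsilon\max_jR(\{j\})$.

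Let $S^*\neq\emptyset$ be optimal for the new weights. Put

$$\eta=\frac1{\lceil 20/\varepsilon\rceil},\qquad\gamma=\frac{1+2\eta}{1-2\eta},\qquad K=3+\Big\lceil\frac4\eta\ln\frac2\eta\Big\rceil .$$

Let $g$ be either $v$ or $b$. A *scaled row* of $g$ is a vector $g_l/B$, where $B$ is an integer power of $1+\eta$ between the smallest entry of $g$ and $2n$ times the largest. There are polynomially many scaled rows. For the analysis we define $\pi_l=g_l/g_l(S^*)$. This vector is defined on all of $J$ and sums to one on $S^*$.

**Claim 1.** *The segments can be split into consecutive intervals, called epochs, with the following properties. Epoch $t$ has vectors $u_t$ and $z_t$, the pointwise maximum and minimum of two scaled rows. It also has nonempty intervals of products $W_t\subseteq X_t$, called its core and its window.*

*(a) For $l$ in epoch $t$, we have $z_t/\gamma\le\pi_l\le\gamma(1+\eta)u_t$ on all of $J$.*

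*(b) $u_t(S^*)\le1+\eta$ and $z_t(S^*\cap W_t)\ge1-3\eta$.*

*(c) Both ends of $W_t$ are nondecreasing in $t$. Each product lies in at most $K$ cores and at most $3K+2$ windows.*

*(d) If the last product $q$ of $X_t$ is not $n$, then some window $X_{t'}$ contains $q$ and $u_t\le2\eta u_{t'}$ on all products after $q$. The symmetric statement holds at the first product of $X_t$.*

*Proof of Claim 1.* Let $F_l(j)=\pi_l(S^*\cap[1,j])$. For $l<m$ the ratio $\pi_m/\pi_l$ is nondecreasing, so $\pi_l-\pi_m$ changes sign at most once. Hence $F_m\le F_l$, and

$$d(l,m):=\max_j\big(F_l(j)-F_m(j)\big)$$

is the total variation distance between $\pi_l$ and $\pi_m$ on $S^*$.

Start with $a_1=1$. Let epoch $t$ be the longest interval $[a_t,\bar a_t]$ with $d(a_t,\bar a_t)\le\eta$, and put $a_{t+1}=\bar a_t+1$. Then $d(a_t,a_{t'})>\eta$ for all $t<t'$.

*The bounds within an epoch.* Write $a=a_t$ and $\bar a=\bar a_t$. Let $c$ be a median of $\pi_a$, so that $S^*\cap[1,c]$ and $S^*\cap[c,n]$ both have $\pi_a$-mass at least $1/2$. For $l$ in the epoch, the $\pi_l$-masses of these sets differ from their $\pi_a$-masses by at most $\eta$. Since $\pi_l/\pi_a$ is nondecreasing, its value at $c$ lies in $[1-2\eta,1+2\eta]$.

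It follows that $\pi_l/\pi_a$ and $\pi_l/\pi_{\bar a}$ both lie in $[1/\gamma,\gamma]$ at $c$. The first ratio is nondecreasing and the second is nonincreasing. Considering $j\le c$ and $j\ge c$ separately, we get

$$\gamma^{-1}\min(\pi_a,\pi_{\bar a})\le\pi_l\le\gamma\max(\pi_a,\pi_{\bar a}).$$

Round $g_a(S^*)$ and $g_{\bar a}(S^*)$ up to powers of $1+\eta$. Let $u_t$ and $z_t$ be the maximum and minimum of the two resulting scaled rows. This gives (a), and also $u_t(S^*)\le1+d(a,\bar a)\le1+\eta$.

Define the core by

$$W_t=\{j:\ F_a(j)\ge\eta/2,\ \ F_a(j-1)\le1-\eta/2\}. \tag{2}$$

It is a nonempty interval whose ends are nondecreasing in $t$. On each side of it, $\pi_a$ has mass less than $\eta/2$ in $S^*$. Therefore $z_t(S^*\cap W_t)\ge(1-2\eta)/(1+\eta)\ge1-3\eta$, which completes (b).

*The overlap of the cores.* Write $F=F_{a_t}$ and $F'=F_{a_{t+1}}$, and choose $c$ with $F(c)-F'(c)>\eta$. Consider the indices $j$ with $0<F(j)<1$. On these, the monotone likelihood ratio makes $F'/F$ nondecreasing and $(1-F)/(1-F')$ nonincreasing. Both are at most one everywhere and at most $1-\eta$ at $c$. Using the first for $j\le c$ and the second for $j\ge c$, we obtain

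$$\frac{F'(j)}{1-F'(j)}\le(1-\eta)\,\frac{F(j)}{1-F(j)}. \tag{3}$$

Thus one change of epoch moves the odds at every cut of $S^*$ by a fixed factor. By (3), for fixed $j$ at most $1+2\eta^{-1}\ln(2/\eta)$ epochs have $F_{a_t}(j)\in[\eta/2,1-\eta/2]$. The same bound holds for $j-1$.

Any other epoch with $j\in W_t$ has $F_{a_t}(j-1)<\eta/2$ and $F_{a_t}(j)>1-\eta/2$. There is at most one of these, since the first segments of two such epochs would be at distance less than $\eta$. So $j$ lies in at most $K$ cores. In particular, $W_{t+K}$ lies strictly to the right of $W_t$.

*The windows.* Let $X_t$ run from the first product of $W_{t-K-1}$ to the last product of $W_{t+K+1}$. If one of these epochs does not exist, use $1$ or $n$ as the corresponding end. Windows whose indices differ by at least $3K+2$ are disjoint, which completes (c).

For (d), let $t'=t+K+1$, so that $q$ is the last product of $W_{t'}\subseteq X_{t'}$. Take $l$ in epoch $t$. Since $l<a_{t+1}$ and $W_{t'}$ lies to the right of $W_{t+1}$,

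$$\pi_l(S^*\cap W_{t'})<\eta/2,\qquad\text{whereas}\qquad \pi_{a_{t'}}(S^*\cap W_{t'})>1/2 .$$

So $\pi_l/\pi_{a_{t'}}<\eta$ somewhere in $W_{t'}$. This ratio is nonincreasing, so the inequality holds at every product after $q$. There we have $u_t\le\eta\,\pi_{a_{t'}}\le2\eta u_{t'}$. At the other end, the same argument applies with $t'=t-K-1$ and $l\ge a_t$. This proves Claim 1.

We now turn these properties into conditions that can be checked without knowing $S^*$. A *ceiling* is a pair $(u,X)$, where $u$ is the maximum of two scaled rows of $v$ and $X$ is an interval. A *floor* is a pair $(z,X)$, where $z$ is the minimum of two scaled rows of $b$. A *certificate* for a set $S$ is a collection of ceilings and floors such that:

1. Each product lies in the intervals of at most $4K+2$ members.
2. Each ceiling has $u(S\cap X)\le1+2\eta$, with the entries rounded up to multiples of $\eta/n$. Each floor has $z(S\cap X)\ge1-4\eta$, with the entries rounded down to such multiples.
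3. The ceilings and their intervals satisfy (d).

For a segment $l$, a ceiling $(u,X)$ and a floor $(z,X')$, define

$$\widehat v_l=\frac{1+2\eta}{1-4\eta}\max_j\frac{v_{lj}}{u_j},\qquad \widehat b_l=(1-4\eta)\min_j\frac{b_{lj}}{z_j}. \tag{4}$$

We call $\widehat b_l/(v_{l0}+\widehat v_l)$ an *estimate* for $l$.

**Claim 2.** *For any certificate for $S$, we have $\widehat v_l\ge v_l(S)$ and $\widehat b_l\le b_l(S)$, so every estimate for $l$ is at most $R_l(S)$. Moreover, $S^*$ has a certificate, and there are nondecreasing maps $f,h$ from segments to products, with the following property. For each $l$, some ceiling whose interval contains $f(l)$ and some floor whose interval contains $h(l)$ give an estimate of at least $(1-19\eta)R_l(S^*)$.*

*Proof of Claim 2.* Let $U$ be the largest value of $u(S)$ among the ceilings. For a ceiling that attains it, split $S$ into the parts inside, before and after its interval. Conditions 2 and 3 give $U\le1+2\eta+4\eta U$. Hence $u(S)\le(1+2\eta)/(1-4\eta)$ for every ceiling. Every floor has $z(S)\ge1-4\eta$. The first statement follows from (4).

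For $S^*$, take the ceilings $(u_t,X_t)$ from Claim 1 applied to $v$, and the floors $(z_t,W_t)$ from Claim 1 applied to $b$. Rounding changes each sum by at most $\eta$, so these form a certificate. Let $f(l)$ and $h(l)$ be the first products in the cores of the two epochs that contain $l$. By (c), these maps are nondecreasing. By (a) and $1/\gamma\ge1-4\eta$, the estimate is at least

$$\frac{(1-4\eta)^2}{\gamma^2(1+\eta)(1+2\eta)}\,R_l(S^*)\ \ge\ (1-19\eta)R_l(S^*).$$

This proves Claim 2.

We encode a set and its certificate by one *label* per product. The label of $j$ records whether $j\in S$, the count $|S\cap[1,j]|$, and the members whose intervals contain $j$. For each such member it also records the rounded sum over $S\cap X\cap[1,j]$, truncated at 2. There are $Q=(N/\varepsilon)^{O(K)}$ possible labels.

Every requirement involves one label or two consecutive labels. Consecutive labels must agree on the members whose intervals contain both products, and must update the sums and the count correctly. Conditions 2 and 3 are checked at the ends of each interval, and the limit on $|S|$ is checked at $n$. Call a sequence $\xi_1,\dots,\xi_n$ that passes these checks *valid*.

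Let the *reward* $c_l(\xi,\xi')$ be the best estimate for $l$ from a ceiling in $\xi$ and a floor in $\xi'$, or zero if there is none.

**Claim 3.** *For any integer $k\ge2$, in time $(QnL)^{O(k)}$ we can find a valid sequence, and two of its labels for each segment, with total reward at least $1-1/k$ times*

$$\max\Big\{\sum_l c_l(\xi_{f(l)},\xi_{h(l)}):\ \xi\text{ valid},\ f\text{ and }h\text{ nondecreasing}\Big\}.$$

*Proof of Claim 3.* We use a dynamic program. A state consists of a set of labeled products, a set of collected segments, and at most $3k+2$ stored labels with their positions. Each of the two sets must be a union of at most $2k+1$ intervals. There are three moves:

- Label a new product, consistently with its labeled neighbors, and store the label.
- Forget a stored label whose neighboring products are all labeled.
- Collect a new segment, and gain either zero or its reward for two stored labels, which may coincide.

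The state graph is acyclic and has $(QnL)^{O(k)}$ nodes. We compute a longest path from the empty state to a state in which all products are labeled and all segments collected. Every such path gives a valid sequence and counts each segment once.

It remains to exhibit a good path. We combine Baker's shifting technique [4] with the layering that Heath and Rosenberg [12] use for graphs without nested edges.

Fix a maximizing $\xi,f,h$. The positions $\alpha_l=\min(f(l),h(l))$ and $\beta_l=\max(f(l),h(l))$ are nondecreasing in $l$. Put $q_0=0$ and

$$q_{i+1}=\max\big(\{q_i+1\}\cup\{\beta_l:\alpha_l\le q_i\}\big)$$

until $n$ is reached. Layer $i$ is $(q_{i-1},q_i]$. If $\alpha_l$ is in layer $i$, then $\beta_l$ is in layer $i$ or $i+1$. We call $l$ *flat at $i$* or *rising at $i$* accordingly. In increasing order, the segments form the consecutive classes flat at 1, rising at 1, flat at 2, and so on.

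A segment that is flat at $i$ has $\beta_l=q_i$. This is clear if the layer has one product. Otherwise $q_i=\beta_m$ for some $m$ with $\alpha_m\le q_{i-1}<\alpha_l$. Then $m<l$, so $\beta_l\ge q_i$.

For some residue modulo $k$, the segments rising at layers with that residue carry at most a $1/k$ share of the reward. Give up their rewards. The layers then fall into blocks of at most $k$ consecutive layers, and each remaining segment has both of its positions in one block.

Process the blocks from left to right. In each layer of a block, label and store the first and last products, and place a pointer on the first. Labels under pointers are also kept stored. Collect a flat segment when $\alpha_l$ is under a pointer. Collect a rising segment when both of its positions are under pointers. Break ties in increasing order of $l$.

Say that a pointer *waits for* the pointer of an adjacent layer if an uncollected rising segment within the block has one position under the first pointer and its other position strictly ahead of the second. When nothing can be collected, advance a pointer that waits for none and is not at the end of its layer.

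Such a pointer exists until all pointers have reached their ends. Two adjacent pointers cannot wait for each other, since that would give segments with $\alpha_l<\alpha_m$ and $\beta_l>\beta_m$. A pointer that is waited for is not at its end. So we can start at any unfinished pointer and follow the waiting relation. We never turn back, and we stop at a pointer that can advance.

Apart from the segments given up, no pointer ever passes a position of an uncollected segment. Hence all remaining segments of the block are collected, and each class is collected in increasing order. Between blocks, collect the segments given up, with reward zero.

At all times, the labeled products consist of the earlier blocks, an initial part of each current layer, and last products of current layers. The collected segments consist of a prefix and an initial part of each of at most $2k$ classes. We store three labels per layer, one from the previous block, and one more while a pointer advances. The process is therefore a path in the state graph. This proves Claim 3.

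Finally, take $k=\lceil1/\varepsilon\rceil$. By Claims 2 and 3, the sequence we find encodes a feasible set $S$ with

$$R(S)\ge(1-1/k)(1-19\eta)R(S^*)\ge(1-2\varepsilon)R(S^*).$$

The running time is $(N/\varepsilon)^{O(kK)}$, as stated.

□

## 4 An example with two fares

Proposition 3 cannot be strengthened to a fully polynomial scheme. Rusmevichientong et al. [19] use two logit segments to test one linear equation. We arrange many such pairs in an ordered matrix and test a whole system.

**Proposition 4.** *Unless P = NP, the assortment problem on ordered instances has no fully polynomial approximation scheme, even when all fares are 1 or 4 and all weights are polynomially bounded integers.*

*Proof*

Write an exact cover problem as $Ex=e$, $x\in\{0,1\}^n$, with $E\in\{0,1\}^{m\times n}$. Include two trivial equations $0=0$ as rows 1 and 2. Let $H=5mn$ and

$$g_{lj}=H+5lj+E_{lj}.$$

Without the last term, each $2\times2$ minor is at least $5H$. The last term lowers a minor by at most $4H+1$. So $g$ is ordered.

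Try all the polynomially many values $s_0$ of $\sum_jx_j$ and $s_1$ of $\sum_jjx_j$, and put $y_l=Hs_0+5ls_1+e_l$. The first two equations of $gx=y$ force these two values. Hence an exact cover exists if and only if $gx=y$ has a binary solution for some trial.

Give products $1,\dots,n$ the fare 1, and put a product $*$ with fare 4 before them. Let $h_l=2(m-l)+1$. For each row $l$, create the following two segments in this order. Both have weights $g_l$ on products $1,\dots,n$.

| Weight on $*$ | No-purchase weight | Mass |
|---|---|---|
| $h_l+1$ | $3h_l+2$ | $(4h_l+3+y_l)^2$ |
| $h_l$ | $3h_l+1$ | $(4h_l+1+y_l)^2$ |

Along the segments, the weight on $*$ decreases and the weight on product 1 does not. The instance is therefore ordered.

Adding $*$ to an offer set never lowers revenue, so assume that it is offered. With $W=(gx)_l$, the two segments yield $1+1/(4h_l+3+W)$ and $1-1/(4h_l+1+W)$ per customer. By the identity $a^2/(a+s)=a-s+s^2/(a+s)$, their combined revenue is a constant minus

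$$\frac{2(W-y_l)^2}{(4h_l+1+W)(4h_l+3+W)}.$$

If $gx=y$ has a binary solution, the optimum equals the sum of these constants. Otherwise it falls short by an inverse polynomial fraction. A fully polynomial scheme would distinguish the two cases.

□

## 5 Applications with ordered segments

### 5.1 Buy-up/buy-down models

Number the products by fare, and suppose that $C_l=[a_l,a'_l]$ with both ends nondecreasing in $l$. The indicator matrix of these sliding ranges is ordered. Indeed, if $l<m$, $j<k$, $k\in C_l$ and $j\in C_m$, then both products belong to both sets.

Proposition 3 therefore applies to the weights

$$v_{lj}=\bar v_j\,e^{-\beta_lr_j}\quad(j\in C_l),$$

where the $\bar v_j>0$ are arbitrary and segments with higher ranges are no more price sensitive, so that $\beta_1\ge\dots\ge\beta_L$. A product may belong to any number of ranges. The nested sets of [7] are the case $a_l=1$, $\beta_l=0$.

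The chains of [20], in which only consecutive ranges meet, are ordered for arbitrary logit weights. It suffices to sort the products within each overlap by $v_{l+1,j}/v_{lj}$.

### 5.2 One random coefficient

Let $v_{lj}=\exp(\alpha_j+\beta_lx_j)$, where $x_j$ is one product attribute, such as price, and the intercepts $\alpha_j$ are arbitrary. Sorting the products by $x_j$ and the segments by $\beta_l$ gives (1). So finite logit mixtures with one random coefficient have a PTAS. By Proposition 2(ii), those with two do not, unless P = NP. Both statements allow segment-specific no-purchase weights, which absorb the constant $\beta_{l0}$.

The schedule-delay weights $v_{lj}=\exp(\alpha_j-\phi(x_j-y_l))$ also satisfy (1) after sorting. Here $x_j$ is a departure time, $y_l$ a preferred time and $\phi$ any convex function.

Exponential weights can be made rational without losing (1). A positive matrix is determined by its first row, its first column and the ratios $v_{lj}v_{l+1,j+1}/(v_{l,j+1}v_{l+1,j})\ge1$. Rounding these quantities up with relative error $\varepsilon/(nL)$ preserves the order and changes every weight by a factor $1\pm O(\varepsilon)$. Sliding ranges can be imposed afterwards.

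## 6 Further structures under bounded fare ratios

The construction in §3.2 uses fares of very different sizes. In this section we bound their ratios by a constant $\rho$. The assortment problems in Proposition 1 then have fare ratios at most $\rho/\varepsilon$, so again we need only treat the assortment problem.

### 6.1 Forests of ordered markets

Partition the products into numbered *lines* and the segments into numbered *markets*. Join a market to a line if one of its segments considers a product of that line. This graph plays the role of the intersection graph in [20], with each segment node replaced by a whole ordered family of segments.

**Proposition 5.** *Fix $\rho$ and $\Delta$. Suppose that the graph is a forest of maximum degree $\Delta$, that the weights of each market on each line are ordered, and that the fares within each line are within a factor $\rho$. Then the assortment problem and $CDLP$ have a PTAS.*

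One example is a fixed number of booking classes, each sold on many departures at comparable fares. The segments have sliding departure windows and arbitrary multipliers for the classes.

*Proof*

Root each tree at a line, and let $k=\lceil1/\varepsilon\rceil$. Discard every $k$th level of markets, trying all $k$ offsets. Some offset loses at most a $1/k$ share of the optimal revenue. The remaining components are independent problems with boundedly many markets and lines. Consider one of them.

Within each market–line block, make the nonzero rows positive as before, and take $\eta\le1/(4\rho)$ as well. On each line, use the union of the certificates for its at most $\Delta$ markets, and multiply the bound in condition 1 by $\Delta$. Allow also a special label declaring the whole line closed.

A segment reads one label on each adjacent line and adds up the bounds (4) over these lines. Closed lines and zero rows contribute zero. The proof of Claim 2 shows that the resulting estimate never exceeds the true revenue. It also shows that the estimate is within $1-19\eta$ of the revenue for the certificates of $S^*$.

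For this last statement we must check that one position per line suffices. Let $c$ be the smallest median of $\pi_l$ for the matrix $v$. The vector $\pi_l$ for $b$ is at least $1/\rho$ times the one for $v$. For both matrices, therefore, $F_l(c)\ge2\eta$ and $F_l(c-1)\le1-2\eta$. The first segment $a$ of the epoch satisfies $F_l\le F_a\le F_l+\eta$, so $c$ lies in both cores by (2). These medians are nondecreasing within each market. Where a segment needs no position, assign one that preserves monotonicity.

The dynamic program stores one position and label per line, and the number of segments collected in each market. A move advances one line or collects the next segment of one market. There are polynomially many states.

To see that it can collect every segment at its intended positions, let the next segment of each unfinished market request those positions. Let each line with requests point to a market making the smallest request. If a market is not pointed to by all its lines, let it point to one of the lines that do not point to it. A walk along these arrows never reverses an edge. In a forest it therefore ends at a market to which all its lines point. Advance those lines to the requested positions and collect the segment. No other request is passed, so we can repeat this step until all segments are collected.

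□

### 6.2 Arbitrary contiguous ranges

We now allow one range to lie strictly inside another. The proof adapts the random dissection that Grandoni and Rothvoß [10] introduced for pricing on a path.

**Proposition 6.** *Fix $\rho$. Suppose that every $C_l$ is an interval, that $v_{lj}=\bar v_j>0$ for $j\in C_l$, and that all fares are within a factor $\rho$. Then the assortment problem and $CDLP$ have a PTAS.*

*Proof*

Let $\Gamma=\lceil(\rho/\varepsilon^2)^{1/\varepsilon}\rceil$. A *dissection* splits $J$ recursively into between 2 and $2\Gamma$ intervals, until single products remain. Evaluate segment $l$ at the smallest interval of the dissection that contains $C_l$. In its numerator, count only the children contained in $C_l$. In its denominator, count all children that meet $C_l$. At a leaf, use the exact revenue. This estimate is at most $R_l(S)$.

A dynamic program optimizes the total estimate over sets and dissections. Its state is an interval $Y$, an upper bound on $\bar v(S\cap Y)$ and a lower bound on $\sum_{j\in S\cap Y}r_j\bar v_j$. It enumerates the children and their states, and rounds the summed bounds outwards to powers of $1+\varepsilon/n$, keeping zeros exact. The depth is at most $n$, so rounding costs a factor $1-O(\varepsilon)$. The time is $(N/\varepsilon)^{O(\Gamma)}$.

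It remains to find a good dissection for $S^*$. Lay its products along the real line as consecutive half-open stretches of lengths $\bar v_j$. Choose $\log_\Gamma\tau$ uniformly in $[0,1]$. Take nested grids of spacing $\tau\Gamma^i$ for all integers $i$ up to a fixed top level whose spacing exceeds $\bar v(J)/\varepsilon$. Shift them all by one amount, uniform over the top spacing. The *rank* of a product of $S^*$ is the highest level with a grid point in its stretch.

If an interval meets $S^*$, let $i$ be the highest rank in it. Split it into its products of rank $i$ and the maximal intervals that remain. There are fewer than $2\Gamma$ children, and those of the second kind have offered weight less than $\tau\Gamma^i$. Split an interval that misses $S^*$ into any two parts.

Consider a segment with $W=\bar v(S^*\cap C_l)>0$. Let $s$ be the smallest spacing above $\varepsilon W/\rho$. The probability that $s\le W/\varepsilon$ is $\log_\Gamma(\rho/\varepsilon^2)\le\varepsilon$. Given a larger $s$, its grid meets the stretch of $C_l$ with probability at most $\varepsilon$. So with probability at least $1-2\varepsilon$, every rank in $C_l$ has spacing at most $\varepsilon W/\rho$.

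If $l$ is not evaluated at a leaf, then $C_l$ contains a product of highest rank in the interval where it is evaluated. In the event above, the at most two children that $C_l$ covers only partly then have offered weight at most $2\varepsilon W/\rho$ in total. The numerator and denominator each change by at most a $2\varepsilon$ fraction. The expected total estimate is therefore at least $(1-6\varepsilon)R(S^*)$, and some dissection attains this.

□

## 7 Conclusions

For logit segments, extensive overlap between consideration sets need not prevent near-optimal planning. If the weight matrix is ordered, $CDLP$ and the assortment problem can be approximated to any fixed accuracy in polynomial time, whatever the fares and the number of segments. Unless P = NP, this scheme cannot be made fully polynomial, and it does not extend to two random coefficients or to arbitrary contiguous ranges with unrestricted fares. Under bounded fare ratios, we obtain schemes for arbitrary contiguous ranges with common weights and for bounded-degree forests of ordered markets.

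These results concern the deterministic program rather than the stochastic dynamic program. The exponents in the running times are large, and we report no computations. Finding a compact relaxation that exploits the ordered structure at practical sizes remains open.

## References

[1] Alimonti, P., V. Kann. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* **237** 123–134.

[2] Aouad, A., V. Farias, R. Levi. 2021. Assortment optimization under consider-then-choose choice models. *Management Science* **67**(6) 3368–3386.

[3] Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research* **66**(6) 1661–1669.

[4] Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* **41**(1) 153–180.

[5] Bront, J. J. M., I. Méndez-Díaz, G. Vulcano. 2009. A column generation algorithm for choice-based network revenue management. *Operations Research* **57**(3) 769–784.

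[6] Désir, A., V. Goyal, J. Zhang. 2022. Capacitated assortment optimization: Hardness and approximation. *Operations Research* **70**(2) 893–904.

[7] Feldman, J., H. Topaloglu. 2018. Capacitated assortment optimization under the multinomial logit model with nested consideration sets. *Operations Research* **66**(2) 380–391.

[8] Gallego, G., G. Iyengar, R. Phillips, A. Dubey. 2004. Managing flexible products on a network. Tech. Rep. TR-2004-01, Columbia University.

[9] Gallego, G., A. Li, V.-A. Truong, X. Wang. 2015. Online resource allocation with customer choice. arXiv:1511.01837.

[10] Grandoni, F., T. Rothvoß. 2016. Pricing on paths: A PTAS for the highway problem. *SIAM Journal on Computing* **45**(2) 216–231.

[11] Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

[12] Heath, L. S., A. L. Rosenberg. 1992. Laying out graphs using queues. *SIAM Journal on Computing* **21**(5) 927–958.

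[13] Honhon, D., S. Jonnalagedda, X. A. Pan. 2012. Optimal algorithms for assortment selection under ranking-based consumer choice models. *Manufacturing & Service Operations Management* **14**(2) 279–289.

[14] Jansen, K. 2003. Approximate strong separation with application in fractional graph coloring and preemptive scheduling. *Theoretical Computer Science* **302** 239–256.

[15] Karlin, S. 1968. *Total Positivity*, Vol. I. Stanford University Press.

[16] Lampis, M., G. Kaouri, V. Mitsou. 2011. On the algorithmic effectiveness of digraph decompositions and complexity measures. *Discrete Optimization* **8**(1) 129–138.

[17] Liu, Q., G. van Ryzin. 2008. On the choice-based linear programming model for network revenue management. *Manufacturing & Service Operations Management* **10**(2) 288–310.

[18] Meissner, J., A. K. Strauss, K. Talluri. 2013. An enhanced concave program relaxation for choice network revenue management. *Production and Operations Management* **22**(1) 71–87.

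[19] Rusmevichientong, P., D. Shmoys, C. Tong, H. Topaloglu. 2014. Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management* **23**(11) 2023–2039.

[20] Strauss, A. K., K. Talluri. 2012. A tractable consideration set structure for network revenue management. Barcelona GSE Working Paper 606.

[21] Strauss, A. K., K. Talluri. 2017. Tractable consideration set structures for assortment optimization and network revenue management. *Production and Operations Management* **26**(7) 1359–1368.
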